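\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}_{+}}
\newcommand{\Spp}{\mathbb{S}_{++}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Cay}{\mathcal{C}}
\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf On minimax receding-horizon approximation in time-varying\\ linear-quadratic control under Riccati contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least worst-case performance loss achievable with $T$ steps of preview is determined for a class of time-varying linear-quadratic regulator (LQR) problems. The class is defined by one parameter $\rho\in(0,1)$: the state weight is positive definite, and every state can be steered to zero in one (possibly lifted) step for at most $1/(1-\rho)$ times its state cost. It contains the lifted problems of Sun and Cantoni, whose loss bound is of order $\rho^{T}$ with problem-dependent constants. A linear receding-horizon policy with one vector of memory is constructed, with relative infinite-horizon loss at most $4\tau^{2T+1}/(1-\tau^{2T+1})^2$, where $\tau=(1-\sqrt{1-\rho})/(1+\sqrt{1-\rho})$. In every state dimension $n\geq2$, no policy with the same preview has a better guarantee over the class. The closed loop is exponentially stable if the state weights and their inverses are bounded. For large $n$, and suitable $\rho$ and $T$, the static policy of Sun and Cantoni can exceed the optimal guarantee by a factor of order at least $\log^2 n$.
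\end{abstract}

\section{Introduction}

The subject of this paper is the time-varying linear-quadratic regulator (LQR) problem
\begin{subequations}\label{eq:problem}
\begin{align}
&\min_{u}\ J(\xi,u):=\sum_{t=0}^{\infty} x_t'Q_tx_t+u_t'R_tu_t,\\
&x_{t+1}=A_tx_t+B_tu_t,\qquad x_0=\xi, \label{eq:dyn}
\end{align}
\end{subequations}
with $x_t\in\R^n$, $u_t\in\R^m$, $Q_t\succeq0$, and $R_t\succ0$. Its optimal cost is written $\xi'P_0\xi$. The optimal input at any time depends on all future data. A \emph{policy with preview $T$} is any rule, possibly nonlinear or randomized, that selects $u_t$ from the states observed so far and the data $(A_j,B_j,Q_j,R_j)$, $j\leq t+T$. The performance loss of the resulting input $u$ is
\[
\beta(\xi):=J(\xi,u)-\xi'P_0\xi .
\]

Sun and Cantoni~\cite{SC} treat bounded, uniformly controllable and observable problems with non-singular state matrices. After lifting, the Riccati operator contracts the Riemannian metric at an explicit rate $\rho<1$~\cite{SCric,Boug}. Their main result~\cite[Thm.~4]{SC} is that a static receding-horizon feedback, with a preview of $T$ lifted steps, achieves
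\begin{equation}\label{eq:SCbound}
\beta(\xi)\leq C\big(\exp(\rho^{T-1}\overline{\delta})-1\big)|\xi|^2 .
\end{equation}
Here $C$ and $\overline\delta$ depend on eigenvalue bounds over the infinite horizon, and $\overline\delta$ contains a factor $\sqrt n$.

In this paper, a policy with the same preview is constructed for which
\begin{equation}\label{eq:main}
\beta(\xi)\leq\beta^*(\rho,T)\,\xi'P_0\xi,\qquad
\beta^*(\rho,T):=\frac{4\tau^{2T+1}}{(1-\tau^{2T+1})^2},\qquad
\tau:=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}} .
\end{equation}
This holds under Assumption~\ref{asm} below, a coordinate-free consequence of the hypotheses of~\cite{SC} that requires neither bounded data nor non-singular $A_t$. For all $\rho\in(0,1)$, $T\geq1$ and $n\geq2$, no policy with preview $T$ guarantees a smaller constant over the problems that satisfy this assumption. These two statements, Theorems~\ref{thm:main} and~\ref{thm:lower}, are the main contribution. Since $\log(1/\tau)\geq2\sqrt{1-\rho}$, the horizon needed for a given tolerance scales as $(1-\rho)^{-1/2}$, whereas the time constant in~\eqref{eq:SCbound} scales as $(1-\rho)^{-1}$.

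The policy splits the state into two parts. One is steered by the receding-horizon gain for a zero terminal state, and the other by the gain for a free terminal state. A stored costate estimate determines the split. Its effect is that errors made at different times do not accumulate: the guarantee for the whole infinite horizon equals the loss that can be forced by the first decision alone. The change of policy is necessary, in that the policy of~\cite{SC} does not satisfy~\eqref{eq:main} even up to a universal factor (Theorem~\ref{thm:static}).

Earlier time-varying analyses include~\cite{KG}, on convergence of moving-horizon costs, and~\cite{Lin}, on exponentially decaying dynamic regret. Exponential regret bounds for fixed dynamics and time-varying weights appear in~\cite{ZLL,Chen}; the policy in~\cite{Chen} also uses past data. Stationary problems are treated in~\cite{Li,Shi}, and the exact worst-case sensitivity of the first input to the horizon is found in~\cite{CBH} for norm-bounded stationary plants. Two known facts already suggest the exponent in~\eqref{eq:main}. The loss is quadratic in the Riccati error~\cite{ZLL,Shi}, and $\tau$ is the Birkhoff contraction coefficient for Riccati maps~\cite{LW,LL}. Combining them step by step leaves a problem-dependent factor, which by Theorem~\ref{thm:static} cannot be removed for the static policy. What is new here is the policy, its storage function, and the exact minimax value. Adding primal and dual costs follows the hypercircle idea of~\cite{PS}. That a worst single decision may govern an entire causal problem is suggested by Arveson's distance formula~\cite{Arv}. The related Nehari problem gives the optimal competitive ratio in~\cite{SLH}, where the model is known and the disturbance is not.

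The remainder of this section collects notation and algebraic facts. Section~\ref{sec:class} introduces the problem class, and Section~\ref{sec:policy} the policy. Stability and performance are analyzed in Sections~\ref{sec:stab} and~\ref{sec:perf}. The bound~\eqref{eq:main} is proved in Section~\ref{sec:synth}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} concludes.

\subsection{Preliminaries}

\paragraph{Notation.}
Let $\N:=\{1,2,\dots\}$, $\N_0:=\N\cup\{0\}$, and $[i:j]:=\{i,\dots,j\}$. A prime denotes transposition, $e_1,\dots,e_n$ is the standard basis, and $\|\cdot\|_2$ is the spectral norm. The positive semi-definite and positive definite $n\times n$ matrices form $\Sp^n$ and $\Spp^n$, and $|x|_X^2:=x'Xx$. With $G_t:=B_tR_t^{-1}B_t'$, the gain and Riccati operators on $\Sp^n$ are
\[
\K_t(X):=(R_t+B_t'XB_t)^{-1}B_t'XA_t,\qquad
\Ric_t(X):=Q_t+A_t'X(A_t-B_t\K_t(X)).
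\]
For $X\succ0$, $\Ric_t(X)=Q_t+A_t'(X^{-1}+G_t)^{-1}A_t$. Completion of the square gives
\begin{equation}\label{eq:square}
|\chi|^2_{Q_t}+|\mu|^2_{R_t}+|A_t\chi+B_t\mu|^2_X
=|\chi|^2_{\Ric_t(X)}+|\mu+\K_t(X)\chi|^2_{R_t+B_t'XB_t}.
\end{equation}
Hence $\Ric_t$ is monotone, and $\Ric_t(cX)\preceq c\Ric_t(X)$ for $c\geq1$. Throughout, the optimal cost from every state $\chi$ at every time $t$ is taken to be finite. It then equals $|\chi|^2_{P_t}$, where $P_t=\Ric_t(P_{t+1})$; see~\cite{AM}.

\begin{definition}
For $s,r>0$, let $s\star r:=(1+sr)/(s+r)$. For $L\preceq U$ in $\Spp^n$, the width and the geometric mean are
\[
\omega(L,U):=\min\{r\geq1\mid U\preceq r^2L\},\qquad
L\#U:=L^{1/2}(L^{-1/2}UL^{-1/2})^{1/2}L^{1/2}.
\]
\end{definition}

Note that $L\preceq L\#U\preceq U$, and that
\begin{equation}\label{eq:star}
\frac{s\star r-1}{s\star r+1}=\frac{s-1}{s+1}\cdot\frac{r-1}{r+1}.
\end{equation}
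For $s,r\geq1$, the number $s\star r$ is non-decreasing in each argument and lies in $[1,\min\{s,r\}]$. It is strictly less than $s$ if $s>1$.

\begin{definition}
For $L\preceq U$ in $\Spp^n$, $s>1$ with $s\geq\omega(L,U)$, and $x,q\in\R^n$, the storage function is
\begin{equation}\label{eq:W}
W_s(x,q;L,U):=\frac2s\,q'x+(1-s^{-2})\sup_{y\in\R^n}\big\{|x-y|_U^2-s^2|y|_L^2+2s\,q'y\big\}\in\R\cup\{+\infty\}.
\end{equation}
\end{definition}

The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:ham}
Let $\Ham_t$ be the linear space of all $(y,\psi,y^+,\psi^+)\in(\R^n)^4$ such that
\[
y^+=A_ty-G_t\psi^+,\qquad \psi=Q_ty+A_t'\psi^+ .
\]
Every element of $\Ham_t$ satisfies
\begin{equation}\label{eq:energy}
y'\psi-(y^+)'\psi^+=|y|^2_{Q_t}+|\psi^+|^2_{G_t}.
\end{equation}
If $X\in\Sp^n$ and $y^+=(A_t-B_t\K_t(X))y$, then $(y,\Ric_t(X)y,y^+,Xy^+)\in\Ham_t$ and $\K_t(X)y=R_t^{-1}B_t'Xy^+$.
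\end{lemma}

\begin{lemma}\label{lem:W}
The function in~\eqref{eq:W} has the following properties.
\begin{enumerate}
\item[(i)] If $x=v+w$ and $q=s^{-1}Uv+sLw$, then $W_s(x,q;L,U)=x'(Uv+Lw)+q'(s^{-1}v+sw)$.
\item[(ii)] If $L\preceq\hat L\preceq\hat U\preceq U$, then $W_s(x,q;\hat L,\hat U)\leq W_s(x,q;L,U)$.
\item[(iii)] If $L\preceq P\preceq U$, then $W_s(x,q;L,U)\geq|x|_P^2+|q|^2_{P^{-1}}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:diag}
Given $L\preceq U$ in $\Spp^n$, there exist $r_1,\dots,r_n\in[1,\omega(L,U)]$, and $M\in\R^{n\times n}$ with $M'M=L\#U$, such that for all $s>1$ with $s\geq\omega(L,U)$,
\begin{equation}\label{eq:diag}
W_s(x,q;L,U)=\frac12\sum_{i=1}^n\Big[(s\star r_i)(a_i+b_i)^2+\frac{sr_i-1}{s-r_i}(a_i-b_i)^2\Big],
\end{equation}
where $a=Mx$ and $b=(M')^{-1}q$. When $r_i=s$, the last term is read as $0$ if $a_i=b_i$, and as $+\infty$ otherwise. Further, for any $r\geq\omega(L,U)$:
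\begin{enumerate}
\item[(i)] $W_s(x,q;L,U)/(s\star r)$ is non-increasing in $s$;
\item[(ii)] if $q=(L\#U)x$, then $W_s(x,q;L,U)\leq2(s\star r)\,q'x$.
\end{enumerate}
\end{lemma}

\section{A coordinate-free problem class}\label{sec:class}

Given $\rho\in(0,1)$, and $\tau$ as in~\eqref{eq:main}, let
\[
\nu:=\frac1{\sqrt{1-\rho}},\qquad \nu_k:=\frac{1+\tau^k}{1-\tau^k},\quad k\in\N .
\]
Then $\nu_1=\nu$ and $\beta^*(\rho,T)=\nu_{2T+1}^2-1$. By~\eqref{eq:star}, $\nu_j\star\nu_k=\nu_{j+k}$. The following assumption is in force only where it is invoked.

\begin{assumption}\label{asm}
For all $t\in\N_0$, $Q_t\succ0$, and for each $\chi\in\R^n$ there is $\mu\in\R^m$ with $A_t\chi+B_t\mu=0$ and $|\chi|^2_{Q_t}+|\mu|^2_{R_t}\leq|\chi|^2_{Q_t}/(1-\rho)$.
\end{assumption}

The least cost of reaching zero in one step is then $|\chi|^2_{Z_t}$, where $Z_t:=Q_t+A_t'G_t^\dagger A_t$ and $\dagger$ denotes the pseudo-inverse. So the optimal cost is finite, and by~\eqref{eq:square},
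\begin{equation}\label{eq:range}
Q_t\preceq\Ric_t(X)\preceq Z_t\preceq\nu^2Q_t\qquad\text{for all }X\in\Sp^n .
\end{equation}

Under Assumptions~1--4 of~\cite{SC}, grouping $d$ consecutive steps and changing the input variable gives a lifted problem of the form~\eqref{eq:problem}, with the same cost. In it, $A_t$ is non-singular, $B_t$ has full row rank, and $Q_t$ and $Q_t^{-1}$ are bounded; see~\cite[Sec.~II]{SC} and~\cite[Lemmas~4--6]{SCric}. In terms of the lifted data, with $\check B_t:=A_t^{-1}B_t$, let
\[
\zeta_t:=\|(Q_t+Q_t\check B_tR_t^{-1}\check B_t'Q_t)^{-1}\|_2,\quad
\epsilon_t:=\lambda_{\min}\big(\check B_t(R_t+\check B_t'Q_t\check B_t)^{-1}\check B_t'\big),\quad
\rho_t:=\frac{\zeta_t}{\zeta_t+\epsilon_t}.
\]
The rate used in~\eqref{eq:SCbound} is $\overline\rho:=\sup_t\zeta_t/(\sup_t\zeta_t+\inf_t\epsilon_t)$, and $\sup_t\rho_t\leq\overline\rho<1$.

\begin{lemma}\label{lem:SC}
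For these lifted problems, $\zeta_t=\|Q_t^{-1}-Z_t^{-1}\|_2$ and $\epsilon_t=\lambda_{\min}(Z_t^{-1})$. Assumption~\ref{asm} holds for every $\rho\in[\sup_t\rho_t,1)$, and in particular for $\rho=\overline\rho$.
\end{lemma}

\begin{proof}
With $Y:=\check B_tR_t^{-1}\check B_t'\succ0$, one has $Z_t=Q_t+Y^{-1}$. The Woodbury identity gives $Z_t^{-1}=Q_t^{-1}-(Q_t+Q_tYQ_t)^{-1}$. Also, $\check B_t(R_t+\check B_t'Q_t\check B_t)^{-1}\check B_t'=Y(I+Q_tY)^{-1}=Z_t^{-1}$. This proves the two formulas. They imply
\[
Q_t^{-1}\preceq Z_t^{-1}+\zeta_tI\preceq(1+\zeta_t/\epsilon_t)Z_t^{-1},
\]
that is, $Z_t\preceq Q_t/(1-\rho_t)$.
\end{proof}

The next lemma is a form of the contraction property of monotone symplectic maps~\cite{LW,LL}. A direct proof is included because $A_t$ and $G_t$ may be singular.

\begin{lemma}\label{lem:contr}
Under Assumption~\ref{asm}, for all $t\in\N_0$:
\begin{enumerate}
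\item[(i)] $\omega(\Ric_t(L),\Ric_t(U))\leq\omega(L,U)\star\nu$ for all $L\preceq U$ in $\Spp^n$;
\item[(ii)] $(y^+)'\psi^+\leq\tau\,y'\psi$ for all $(y,\psi,y^+,\psi^+)\in\Ham_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $y\in\R^n$, take $\mu^0$ with $A_ty+B_t\mu^0=0$ and $|\mu^0|^2_{R_t}\leq(\nu^2-1)|y|^2_{Q_t}$.

(i) Let $s:=\omega(L,U)$ and $r:=s\star\nu$. The case $s=1$ is trivial, so suppose $s>1$. Since $s-r=(s^2-1)/(s+\nu)$ and $r^2-1=(s^2-1)(\nu^2-1)/(s+\nu)^2$,
\[
(s-r)^2(\nu^2-1)=(s^2-1)(r^2-1).
\]
Let $\mu:=-\K_t(L)y$, $y^+:=A_ty+B_t\mu$, and $\tilde\mu:=\frac rs\mu+(1-\frac rs)\mu^0$. Convexity of $|\cdot|^2_{R_t}$, with weights $s^{-2}$ and $1-s^{-2}$, gives
\[
|\tilde\mu|^2_{R_t}\leq r^2|\mu|^2_{R_t}+\frac{(s-r)^2}{s^2-1}|\mu^0|^2_{R_t}\leq r^2|\mu|^2_{R_t}+(r^2-1)|y|^2_{Q_t}.
\]
The input $\tilde\mu$ leads to the state $\frac rsy^+$, and $U\preceq s^2L$. So by~\eqref{eq:square},
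\[
|y|^2_{\Ric_t(U)}\leq r^2\big(|y|^2_{Q_t}+|\mu|^2_{R_t}+|y^+|^2_L\big)=r^2|y|^2_{\Ric_t(L)} .
\]

(ii) By the Cauchy--Schwarz inequality,
\[
2(\psi^+)'A_ty=-2(\psi^+)'B_t\mu^0\leq2\sqrt{\nu^2-1}\,|y|_{Q_t}|\psi^+|_{G_t}\leq(\nu-1)|y|^2_{Q_t}+(\nu+1)|\psi^+|^2_{G_t}.
\]
With~\eqref{eq:energy}, it follows that
\[
y'\psi+(y^+)'\psi^+=|y|^2_{Q_t}-|\psi^+|^2_{G_t}+2(\psi^+)'A_ty\leq\nu\big(y'\psi-(y^+)'\psi^+\big).
\]
This is the claim, because $\tau=(\nu-1)/(\nu+1)$.
\end{proof}

\section{Receding-horizon approximation with memory}\label{sec:policy}

The policy is first defined for general lower and upper bounds $L_{t+1}$ and $U_{t+1}$ on $P_{t+1}$, regarded as available at time $t$. Specific bounds are chosen in Section~\ref{sec:synth}.

\begin{definition}\label{def:encl}
Given $(L_t,U_t)_{t\in\N}\subset\Spp^n\times\Spp^n$, let $\hat L_t:=\Ric_t(L_{t+1})$ and $\hat U_t:=\Ric_t(U_{t+1})$ for $t\in\N_0$. The sequence is a \emph{nested enclosure} if $\hat L_0\succ0$ and
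\[
L_t\preceq\hat L_t\preceq P_t\preceq\hat U_t\preceq U_t\qquad\text{for all }t\in\N .
\]
A \emph{scale} for it is a bounded non-decreasing sequence $(s_t)_{t\in\N_0}$ with $s_t\geq\omega(L_{t+1},U_{t+1})$ and $s_t>\omega(\hat L_t,\hat U_t)$. Write
\[
\overline s:=\sup_{t\in\N_0}s_t,\qquad \overline r:=\sup_{t\in\N_0}\omega(\hat L_t,\hat U_t),\qquad \Sigma_t:=\hat L_t\#\hat U_t .
\]
\end{definition}

By monotonicity, $\hat L_0\preceq P_0\preceq\hat U_0$ as well. Also, $s_t>1$ and $s_t^2\hat L_t-\hat U_t\succ0$. The policy has a memory $q_t\in\R^n$, initialized at $q_0:=\Sigma_0\xi$. At time $t$ it computes
\begin{subequations}\label{eq:policy}
\begin{align}
w_t&:=(s_t^2\hat L_t-\hat U_t)^{-1}(s_tq_t-\hat U_tx_t),\qquad v_t:=x_t-w_t,\label{eq:split}\\
u_t&:=-\K_t(U_{t+1})v_t-\K_t(L_{t+1})w_t,\\
q_{t+1}&:=s_t^{-1}U_{t+1}v_t^++s_tL_{t+1}w_t^+,\label{eq:memory}
\end{align}
\end{subequations}
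where $v_t^+:=(A_t-B_t\K_t(U_{t+1}))v_t$ and $w_t^+:=(A_t-B_t\K_t(L_{t+1}))w_t$. This is a linear time-varying feedback of order $n$. From~\eqref{eq:split} and~\eqref{eq:dyn},
\begin{equation}\label{eq:splitid}
x_t=v_t+w_t,\qquad q_t=s_t^{-1}\hat U_tv_t+s_t\hat L_tw_t,\qquad x_{t+1}=v_t^++w_t^+ .
\end{equation}
Thus, when new data tighten the enclosure, the state is split afresh so that $q_t$ is preserved.

\section{Closed-loop stability}\label{sec:stab}

Fix a nested enclosure and a scale. Along a solution of~\eqref{eq:dyn} and~\eqref{eq:policy}, from any initial time and any initial value of $(x,q)$, define
\begin{align*}
\hat W_t&:=W_{s_t}(x_t,q_t;\hat L_t,\hat U_t), & W_t^+&:=W_{s_t}(x_{t+1},q_{t+1};L_{t+1},U_{t+1}),\\
\ell_t&:=|x_t|^2_{Q_t}+|u_t|^2_{R_t}, & \tilde\ell_t&:=|z_t|^2_{Q_t}+|q_{t+1}|^2_{G_t},
\end{align*}
where $z_t:=s_t^{-1}v_t+s_tw_t$. The quantity $\tilde\ell_t$ is a dual stage cost. Let $g_t:=s_t\star\overline r$.

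\begin{lemma}\label{lem:diss}
Along every such solution, $q_t=Q_tz_t+A_t'q_{t+1}$, and
\begin{equation}\label{eq:diss}
W_t^+=\hat W_t-\ell_t-\tilde\ell_t,\qquad \hat W_{t+1}/g_{t+1}\leq W_t^+/g_t .
\end{equation}
If Assumption~\ref{asm} holds, then also $W_t^+\leq\tau\hat W_t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ham}, the space $\Ham_t$ contains
\[
h^U:=(v_t,\hat U_tv_t,v_t^+,U_{t+1}v_t^+),\qquad h^L:=(w_t,\hat L_tw_t,w_t^+,L_{t+1}w_t^+).
\]
In view of~\eqref{eq:splitid} and~\eqref{eq:memory}, it therefore contains
\begin{equation}\label{eq:two}
h^U+h^L=(x_t,p_t,x_{t+1},p_t^+),\qquad s_t^{-1}h^U+s_th^L=(z_t,q_t,z_t^+,q_{t+1}),
\end{equation}
where these equalities define $p_t$, $p_t^+$ and $z_t^+$. The second element gives the equation for $q_t$. By Lemma~\ref{lem:W}(i),
\[
\hat W_t=x_t'p_t+z_t'q_t,\qquad W_t^+=x_{t+1}'p_t^++(z_t^+)'q_{t+1}.
\]
Lemma~\ref{lem:ham} also gives $u_t=-R_t^{-1}B_t'p_t^+$, so $|u_t|^2_{R_t}=|p_t^+|^2_{G_t}$. Applying~\eqref{eq:energy} to both elements in~\eqref{eq:two}, and adding, yields the equality in~\eqref{eq:diss}. Under Assumption~\ref{asm}, applying Lemma~\ref{lem:contr}(ii) to both yields $W_t^+\leq\tau\hat W_t$.

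Finally, $s_{t+1}\geq s_t\geq\omega(L_{t+1},U_{t+1})\geq\omega(\hat L_{t+1},\hat U_{t+1})$. So Lemma~\ref{lem:diag}(i) with $r=\overline r$, followed by Lemma~\ref{lem:W}(ii), gives
\[
\hat W_{t+1}/g_{t+1}\leq W_{s_t}(x_{t+1},q_{t+1};\hat L_{t+1},\hat U_{t+1})/g_t\leq W_t^+/g_t . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:stab}
Suppose Assumption~\ref{asm} holds, and consider~\eqref{eq:policy} for any nested enclosure and scale. For all $t\geq k\geq0$, and all values of $(x_k,q_k)$,
\[
|x_t|^2_{\Sigma_t}+|q_t|^2_{\Sigma_t^{-1}}\leq\nu^2\tau^{t-k}\big(|x_k|^2_{\Sigma_k}+|q_k|^2_{\Sigma_k^{-1}}\big).
\]
Further, $Q_t\preceq\Sigma_t\preceq\nu^2Q_t$. Hence the closed loop is uniformly exponentially stable if $Q_t$ and $Q_t^{-1}$ are bounded.
\end{theorem}

\begin{proof}
By~\eqref{eq:range}, $Q_t\preceq\hat L_t\preceq\Sigma_t\preceq\hat U_t\preceq\nu^2Q_t$. In particular, $1\leq g_t\leq\overline r\leq\nu$. Write $\hat W_t$ in the form~\eqref{eq:diag}. Lemma~\ref{lem:contr}(i) gives $r_i\leq s_t\star\nu$, which is equivalent to $s_tr_i-1\leq\nu(s_t-r_i)$. Thus,
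\[
1\leq s_t\star r_i\leq r_i\leq\frac{s_tr_i-1}{s_t-r_i}\leq\nu .
\]
With $\Omega_t:=|x_t|^2_{\Sigma_t}+|q_t|^2_{\Sigma_t^{-1}}=|a|^2+|b|^2$, this shows $\Omega_t\leq\hat W_t\leq\nu\Omega_t$. By Lemma~\ref{lem:diss}, $\hat W_t/g_t\leq\tau^{t-k}\hat W_k/g_k$, and the estimate follows.
\end{proof}

\section{Bounded performance loss for nested enclosures}\label{sec:perf}

The loss is now bounded in terms of $\overline s$ and $\overline r$ alone. Assumption~\ref{asm} is not used in this section, and no bound on the data is needed.

\begin{lemma}\label{lem:dual}
Along every closed-loop solution, $|q_t|^2_{P_t^{-1}}\leq\tilde\ell_t+|q_{t+1}|^2_{P_{t+1}^{-1}}$.
\end{lemma}

\begin{proof}
Note that $P_t\succeq\hat L_t\succ0$. Let $\chi:=P_t^{-1}q_t$, $\mu:=-\K_t(P_{t+1})\chi$, and $\chi^+:=A_t\chi+B_t\mu$. By the equation for $q_t$ in Lemma~\ref{lem:diss},
\begin{align*}
2q_t'\chi&=2z_t'Q_t\chi-2q_{t+1}'B_t\mu+2q_{t+1}'\chi^+\\
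&\leq\tilde\ell_t+|q_{t+1}|^2_{P_{t+1}^{-1}}+\big(|\chi|^2_{Q_t}+|\mu|^2_{R_t}+|\chi^+|^2_{P_{t+1}}\big).
\end{align*}
The term in parentheses equals $|\chi|^2_{P_t}$ by~\eqref{eq:square}. The claim follows since $q_t'\chi=|\chi|^2_{P_t}=|q_t|^2_{P_t^{-1}}$.
\end{proof}

\begin{theorem}\label{thm:encl}
Consider~\eqref{eq:policy} for any nested enclosure and scale, with $q_0=\Sigma_0\xi$. For all $\xi\in\R^n$,
\[
\beta(\xi)\leq\big((\overline s\star\overline r)^2-1\big)\,\xi'P_0\xi=\frac{(\overline s^2-1)(\overline r^2-1)}{(\overline s+\overline r)^2}\,\xi'P_0\xi .
\]
\end{theorem}

\begin{proof}
Let $g:=\overline s\star\overline r$, so that $g_t\leq g$, and let $E_t:=g\hat W_t/g_t$. By~\eqref{eq:diss},
\[
E_{t+1}\leq E_t-(g/g_t)(\ell_t+\tilde\ell_t)\leq E_t-\ell_t-\tilde\ell_t .
\]
Lemma~\ref{lem:diag}(ii) gives $E_0\leq2g\,q_0'\xi$. For each $N\in\N$, Lemma~\ref{lem:W}(iii) gives $E_N\geq\hat W_N\geq|q_N|^2_{P_N^{-1}}$. Summing over $t$, and then using Lemma~\ref{lem:dual},
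\[
\sum_{t=0}^{N-1}\ell_t\leq2g\,q_0'\xi-\Big(\sum_{t=0}^{N-1}\tilde\ell_t+|q_N|^2_{P_N^{-1}}\Big)
\leq2g\,q_0'\xi-|q_0|^2_{P_0^{-1}}\leq g^2|\xi|^2_{P_0}.
\]
The last step is $|q_0-gP_0\xi|^2_{P_0^{-1}}\geq0$. Letting $N\to\infty$ completes the proof.
\end{proof}

\begin{remark}
Since $\overline r\leq\overline s$, the ratio of achieved to optimal cost is at most the Kantorovich constant $(1+\kappa)^2/(4\kappa)$ for $\kappa=\overline s^2$. With $\kappa=\exp(\eta)$, the relative loss is at most $\sinh^2(\eta/2)$. This is second order in $\eta$, with no other parameter. The counterpart in~\cite[Thm.~3]{SC}, which uses an upper bound on $P_t$ only, is a problem-dependent multiple of $\exp(\eta)-1$, where $\eta$ bounds the Riemannian distance to $P_t$.
\end{remark}

\section{Receding-horizon policy synthesis}\label{sec:synth}

Under Assumption~\ref{asm}, for given $T\in\N$ and all $t\in\N_0$, let
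\begin{equation}\label{eq:LU}
L_{t+1}:=\Ric_{t+1}\circ\cdots\circ\Ric_{t+T-1}(Q_{t+T}),\qquad
U_{t+1}:=\Ric_{t+1}\circ\cdots\circ\Ric_{t+T-1}(Z_{t+T}),
\end{equation}
where the composition is the identity for $T=1$. These are the optimal cost matrices for the stages $[t+1:t+T]$, with free and with zero terminal state, respectively. For any $s_\circ\in(1,\nu_T]$, let
\begin{equation}\label{eq:scale}
s_t:=\max\{s_\circ,\ \omega(L_1,U_1),\ \dots,\ \omega(L_{t+1},U_{t+1})\}.
\end{equation}
Only data up to time $t+T$ enter~\eqref{eq:LU} and~\eqref{eq:scale}.

\begin{lemma}\label{lem:synth}
Under Assumption~\ref{asm}, \eqref{eq:LU} is a nested enclosure and~\eqref{eq:scale} is a scale for it, with $\overline s\leq\nu_T$ and $\overline r\leq\nu_{T+1}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:range}, all the matrices involved are positive definite, and $Q_j\preceq P_j\preceq Z_j$ for every $j$. Therefore,
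\[
Q_j\preceq\Ric_j(Q_{j+1})\preceq P_j\preceq\Ric_j(Z_{j+1})\preceq Z_j .
\]
For $t\in\N$, set $j=t+T-1$ and apply the monotone map $\Ric_t\circ\cdots\circ\Ric_{t+T-2}$. This gives the chain in Definition~\ref{def:encl}.

Next, $\omega(Q_{t+T},Z_{t+T})\leq\nu_1$. Using Lemma~\ref{lem:contr}(i) $T-1$ times gives $\omega(L_{t+1},U_{t+1})\leq\nu_T$, so $1<s_t\leq\nu_T$. One more use gives $\omega(\hat L_t,\hat U_t)\leq s_t\star\nu$, which is less than $s_t$ and at most $\nu_{T+1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm} holds, and let $T\in\N$. The policy~\eqref{eq:policy}, with~\eqref{eq:LU}, \eqref{eq:scale} and $q_0=\Sigma_0\xi$, has preview $T$, obeys the decay estimate of Theorem~\ref{thm:stab}, and satisfies
\[
\beta(\xi)\leq\frac{4\tau^{2T+1}}{(1-\tau^{2T+1})^2}\,\xi'P_0\xi\qquad\text{for all }\xi\in\R^n .
\]
In particular, for the lifted problem under the hypotheses of~\cite[Thm.~4]{SC}, this bound holds with $\rho=\overline\rho$, and the closed loop is uniformly exponentially stable.
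\end{theorem}

\begin{proof}
By Lemma~\ref{lem:synth}, Theorems~\ref{thm:stab} and~\ref{thm:encl} apply, and $\overline s\star\overline r\leq\nu_T\star\nu_{T+1}=\nu_{2T+1}$. The last statement follows from Lemma~\ref{lem:SC}.
\end{proof}

\begin{remark}
If $U_1\neq L_1$, then $s_\circ=\omega(L_1,U_1)$ is a valid choice, and the policy requires no knowledge of $\rho$. This is always so when the $A_t$ are non-singular, since then $Z_T\neq Q_T$ and each $\Ric_t$ is injective on $\Spp^n$.
\end{remark}

A loss specification can be met with a fixed horizon, or with one chosen on line.

\begin{corollary}\label{cor:fixed}
Given $\overline\beta>0$, under Assumption~\ref{asm} the policy of Theorem~\ref{thm:main} achieves $\beta(\xi)\leq\overline\beta\,\xi'P_0\xi$ for all $\xi$ if
\begin{equation}\label{eq:horizon}
2T+1\geq\log\left(\frac{(1+\overline\beta)^{1/2}+1}{(1+\overline\beta)^{1/2}-1}\right)\Big/\log\frac1\tau .
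\end{equation}
\end{corollary}

\begin{proof}
Condition~\eqref{eq:horizon} is equivalent to $\nu_{2T+1}^2\leq1+\overline\beta$.
\end{proof}

For example, when $\rho=0.99$, the horizon $T=15$ guarantees a loss of at most $1\%$. The factor $\rho^{T-1}$ in~\eqref{eq:SCbound} first drops below $0.01$ at $T=460$.

For the on-line choice, let $\underline P_{k,N}$ and $\overline P_{k,N}$ be the optimal cost matrices for the stages $[k:N-1]$, with $x_N$ free and with $x_N=0$, respectively. The latter is defined when the constraint is feasible from every state at time $k$. Neither lifting nor Assumption~\ref{asm} is needed.

\begin{corollary}
Given $\overline\beta>0$, let $s:=\overline\beta^{1/2}+(1+\overline\beta)^{1/2}$. Suppose that non-decreasing end times $N_t>t+1$ are chosen such that $\underline P_{0,N_0}\succ0$ and, for all $t\in\N_0$,
\[
U_{t+1}:=\overline P_{t+1,N_t}\ \text{ is defined},\qquad L_{t+1}:=\underline P_{t+1,N_t}\succ s^{-2}U_{t+1}.
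\]
Then~\eqref{eq:policy}, with $s_t\equiv s$ and $q_0=\Sigma_0\xi$, achieves $\beta(\xi)\leq\overline\beta\,\xi'P_0\xi$ for all $\xi$.
\end{corollary}

\begin{proof}
By dynamic programming, $\hat L_t=\underline P_{t,N_t}$ and $\hat U_t=\overline P_{t,N_t}$. Stage costs are non-negative, and a trajectory can remain at zero at no cost. So $\underline P_{t,N}$ is non-decreasing in $N$, $\overline P_{t,N}$ is non-increasing in $N$, and $P_t$ lies between them. The enclosure is therefore nested. Since $\Ric_t(cX)\preceq c\Ric_t(X)$ for $c\geq1$, one has $\omega(\hat L_t,\hat U_t)\leq\omega(L_{t+1},U_{t+1})<s$. Theorem~\ref{thm:encl} applies, and $(s\star s)^2=1+\overline\beta$.
\end{proof}

The condition on $N_t$ involves only the previewed data, so it can be tested at time $t$.

\section{Limits of finite preview}\label{sec:lower}

Both constructions in this section have $m=n$, $A_t=\sqrt\rho\,I$ and $B_t=I$, so that $G_t=R_t^{-1}$. The weights are positive definite and take finitely many values. Hence the hypotheses of~\cite{SC} hold with $d=1$, for which lifting changes nothing.

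For $F\in\Sp^n$, say that stage $t$ has \emph{type $F$} if $Q_t=\nu^{-1}I$ and $G_t=\nu^{-1}I+F$. Then
\begin{equation}\label{eq:normal}
\nu^{-1}I\preceq Q_t\preceq Z_t\preceq\nu I .
\end{equation}
By Lemma~\ref{lem:SC}, \eqref{eq:normal} implies $\zeta_t\leq\nu-\nu^{-1}$ and $\epsilon_t\geq\nu^{-1}$. So $\rho_t\leq\rho$, and $\overline\rho\leq\rho$ if~\eqref{eq:normal} holds for all $t$.

The Cayley transform $\Cay(S):=(I+S)(I-S)^{-1}$ is an order-preserving bijection from the symmetric matrices with $\|S\|_2<1$ onto $\Spp^n$, and $\Cay(S)^{-1}=\Cay(-S)$. At a stage of type $0$, $\Ric_t$ preserves eigenvectors and maps an eigenvalue $y$ to
\begin{equation}\label{eq:scalar}
\nu^{-1}+\frac{\rho}{y^{-1}+\nu^{-1}}=y\star\nu .
\end{equation}
So, by~\eqref{eq:star}, such a stage satisfies
\begin{equation}\label{eq:cayley}
\Ric_t(\Cay(S))=\Cay(\tau S).
\end{equation}

\begin{theorem}\label{thm:lower}
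Let $n\geq2$, $\rho\in(0,1)$, $T\in\N$, and $b<\beta^*(\rho,T)$. There are two problems, and an initial state $\xi\neq0$, such that every policy with preview $T$ has expected loss greater than $b\,\xi'P_0\xi$ on at least one of them. Both problems satisfy Assumption~\ref{asm}, as well as the hypotheses of~\cite{SC} with $\sup_t\rho_t\leq\rho$.
\end{theorem}

\begin{proof}
Let $\xi:=e_1$, $S:=e_1e_2'+e_2e_1'$, and $0<\eta\leq\rho/12$. In both problems, stage $0$ has type $\eta^{-1}e_2e_2'$, and stages $1,\dots,T$ have type $0$. For $t>T$, the problems labelled $\pm$ have
\[
Q_t=\Cay(\pm(1-\eta)S),\qquad R_t=\eta^4I .
\]
For these $t$, the spectrum of $Q_t$ lies in $[\eta/2,2/\eta]$, and $Z_t=Q_t+\rho\eta^4I$. By Lemma~\ref{lem:SC}, $\zeta_t\leq4\eta^2$ and $\epsilon_t\geq\eta/3$, so $\rho_t\leq12\eta\leq\rho$. Thus $\sup_t\rho_t\leq\rho$, and Assumption~\ref{asm} holds.

The two problems agree on $[0:T]$, so $u_0$ has the same distribution in both. Their costs satisfy $J^\pm\geq|\xi|^2_{Q_0}+|u_0|^2_{R_0}+|x_1|^2_{P_1^\pm}$. Averaging, and using~\eqref{eq:square},
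\begin{equation}\label{eq:avg}
\tfrac12(\mathbb EJ^++\mathbb EJ^-)\geq\xi'\Ric_0\big(\tfrac12(P_1^++P_1^-)\big)\xi .
\end{equation}

Now let $\eta\to0$. The map $\Cay^{-1}(X)=I-2(I+X)^{-1}$ is Lipschitz on $\Spp^n$, and $Q_{T+1}\preceq P^\pm_{T+1}\preceq Q_{T+1}+\eta^4I$. So $\Cay^{-1}(P_{T+1}^\pm)\to\pm S$, and by~\eqref{eq:cayley}, $P_1^\pm\to\Cay(\pm\tau^TS)$. These limits leave $\mathrm{span}\{e_1,e_2\}$ invariant, and on it
\[
\Cay(\pm\tau^TS)=\nu_{2T}I\pm\frac{2\tau^T}{1-\tau^{2T}}S .
\]
Suppose $X$ converges to a matrix $X_\circ\succ0$ that leaves this span invariant. Taking the Schur complement of the diverging $(2,2)$ entry, and using~\eqref{eq:scalar},
\[
\xi'\Ric_0(X)\xi=\nu^{-1}+\rho\,e_1'\big(X^{-1}+\nu^{-1}I+\eta^{-1}e_2e_2'\big)^{-1}e_1\ \longrightarrow\ y\star\nu,\qquad y:=\frac1{e_1'X_\circ^{-1}e_1}.
\]
For $X=P_1^\pm$, one has $X_\circ^{-1}=\Cay(\mp\tau^TS)$ and $y=1/\nu_{2T}$. So both optimal costs tend to $(1/\nu_{2T})\star\nu=1/\nu_{2T+1}$. For $X=\frac12(P_1^++P_1^-)$, one has $y=\nu_{2T}$, so the right side of~\eqref{eq:avg} tends to $\nu_{2T+1}$. Consequently,
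\[
\max_\pm\frac{\mathbb EJ^\pm}{\xi'P_0^\pm\xi}\geq\frac{2\,\xi'\Ric_0\big(\frac12(P_1^++P_1^-)\big)\xi}{\xi'P_0^+\xi+\xi'P_0^-\xi}\ \longrightarrow\ \nu_{2T+1}^2=1+\beta^*(\rho,T).
\]
The middle expression does not depend on the policy. Any sufficiently small $\eta$ therefore gives the result.
\end{proof}

\begin{remark}
For $n\geq2$, $\beta^*(\rho,T)$ is thus the minimax relative loss under Assumption~\ref{asm}, and the horizon condition~\eqref{eq:horizon} is necessary as well as sufficient. The same is true for the problems of~\cite{SC} with $\sup_t\rho_t\leq\rho$.

For the smaller class defined by $\overline\rho\leq\rho$, the value is determined only up to one step of preview: it lies between $\beta^*(\rho,T+1)$ and $\beta^*(\rho,T)$. To see this, take the two problems constructed for $T+1$, and use the coordinates $\nu^{-1/2}Z_t^{1/2}x_t$ for $t\geq T+2$. Then~\eqref{eq:normal} holds for all $t$, while $P_1^\pm$ and the data on $[0:T]$ are unchanged.
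\end{remark}

It remains to ask whether a sharper analysis of the policy in~\cite{SC} could give~\eqref{eq:main}. For $B_t=I$, its terminal penalty is $Z_{t+T}$, so the policy is
\begin{equation}\label{eq:static}
u_t=-\K_t(U_{t+1})x_t,
\end{equation}
with $U_{t+1}$ as in~\eqref{eq:LU}. The construction below adapts the Hilbert-matrix device behind Menshov's example for orthogonal series~\cite{Men}.

\begin{theorem}\label{thm:static}
There is $c>0$ such that the following holds for all sufficiently large $n$. There exist $\rho\in(0,1)$, $T\in\N$, $\xi\neq0$, and a problem that satisfies the hypotheses of~\cite{SC} with $\overline\rho\leq\rho$, for which the policy~\eqref{eq:static} has
\[
\beta(\xi)\geq c\,(\log n)^2\,\beta^*(\rho,T)\,\xi'P_0\xi .
\]
\end{theorem}

\begin{proof}
\emph{Construction.} Let $N:=n-1\geq2$ and $\xi:=e_n$. For $j,k\in[1:N]$, define
\[
\phi_k:=\frac{e_n}{\sqrt N}+\sum_{i=1}^N\frac{e_i}{\pi(k-i+\frac12)},\qquad S_j:=\frac14\sum_{k=j}^N\phi_k\phi_k' .
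\]
The numbers $1/(\pi(l+\frac12))$, $l\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm i\exp(-\mathrm i\theta/2)$ on $(0,2\pi)$. So the Toeplitz matrix formed by the first $N$ rows of $[\phi_1\ \cdots\ \phi_N]$ has norm at most $1$, as does the last row. Hence $\frac12I\succeq S_1\succeq\cdots\succeq S_N\succeq0$. Also, $e_j'S_je_n\geq\log(N-j+2)/(4\pi\sqrt N)$, which gives
\begin{equation}\label{eq:gamma}
\gamma:=\Big(\sum_{j=1}^N(e_j'S_je_n)^2\Big)^{1/2}\geq\frac{\log(N/2)}{4\sqrt2\,\pi}.
\end{equation}
Let $D_0:=0$ and $D_j:=\Cay(-S_j)$, so that $D_j\succeq D_{j-1}$. Fix $\sigma\in(0,1)$. For $T>N$, choose $\rho$ such that $\tau^T=\sigma$. For each $j\in[1:N]$, let stage $j-1$ have type $e_je_j'$, and let stage $T+j-1$ have type $D_j-D_{j-1}$. All other stages have type $0$. Then $\overline\rho\leq\rho$. Iterating~\eqref{eq:cayley} shows that $P_{T+N}=I$.

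\emph{The limit $T\to\infty$.} Here $\rho\to1$ and $\nu^{-1}\to0$. At a stage of type $F$,
\[
\Ric_t(X)^{-1}=Y(\rho I+\nu^{-1}Y)^{-1},\qquad Y:=X^{-1}+\nu^{-1}I+F,
\]
and $Z_t^{-1}$ is obtained by replacing $X^{-1}$ with $0$. So the map $X^{-1}\mapsto\Ric_t(X)^{-1}$ converges to addition of $F$, uniformly on bounded sets.

It follows that, in the recursion~\eqref{eq:LU} for $U_j$, the matrix at time $T$ tends to $D_j^{-1}=\Cay(S_j)$. Likewise, $P_T\to(I+D_N)^{-1}=:\Cay(S_*)$, where $\|S_*\|_2<1$ and $S_*$ does not depend on $\sigma$. By~\eqref{eq:cayley}, the stages $[N:T-1]$ multiply the argument of $\Cay$ by $\tau^{T-N}$, which tends to $\sigma$. Therefore, with $\Pi_j:=\sum_{i=j+1}^Ne_ie_i'$,
\[
U_j^{-1}\to\Cay(-\sigma S_j)+\Pi_j\quad(j\in[1:N]),\qquad P_j^{-1}\to\Cay(-\sigma S_*)+\Pi_j\quad(j\in[0:N]).
\]
Since $\K_t(X)=\sqrt\rho\,G_t(X^{-1}+G_t)^{-1}$,
\[
\K_{j-1}(U_j)\to e_je_j'\big(\Cay(-\sigma S_j)+\Pi_{j-1}\big)^{-1},
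\]
and $\K_{j-1}(P_j)$ has the same limit with $S_*$ in place of $S_j$. The closed-loop states $x_0,\dots,x_N$ converge as well.

\emph{Expansion in $\sigma$.} In this paragraph all quantities denote their limits, and $O(\cdot)$ refers to $\sigma\to0$ with $N$ fixed. With $\Lambda_j:=(I+\Pi_{j-1})^{-1}$,
\[
\big(\Cay(-\sigma S)+\Pi_{j-1}\big)^{-1}=\Lambda_j+2\sigma\Lambda_jS\Lambda_j+O(\sigma^2),\qquad \Lambda_je_j=\tfrac12e_j,\quad \Lambda_je_n=e_n .
\]
By induction, $x_j=e_n+O(\sigma)$ for $j\leq N$. Thus,
\[
\big(\K_{j-1}(U_j)-\K_{j-1}(P_j)\big)x_{j-1}=\sigma\big(e_j'(S_j-S_*)e_n\big)e_j+O(\sigma^2).
\]
Further, $e_j'P_je_j=1+O(\sigma)$ and $\xi'P_0\xi=1+O(\sigma)$.

\emph{The loss.} For each finite $T$, sum~\eqref{eq:square} with $X=P_{t+1}$ over $t<N$, and bound the remaining cost below by $|x_N|^2_{P_N}$. This gives
\[
\beta(\xi)\geq\sum_{j=1}^N\big|\big(\K_{j-1}(U_j)-\K_{j-1}(P_j)\big)x_{j-1}\big|^2_{P_j}.
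\]
Also, $\beta^*(\rho,T)\to4\sigma^2/(1-\sigma^2)^2$. So, if $\gamma\geq2$,
\[
\liminf_{T\to\infty}\frac{\beta(\xi)}{\beta^*(\rho,T)\,\xi'P_0\xi}\geq\frac14\sum_{j=1}^N\big(e_j'(S_j-S_*)e_n\big)^2+O(\sigma)\geq\frac{(\gamma-1)^2}{4}+O(\sigma),
\]
where the last step uses $|S_*e_n|\leq1$. Taking $\sigma$ small, and then $T$ large, makes the ratio at least $(\gamma-1)^2/8$. The claim now follows from~\eqref{eq:gamma}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{asm}, which covers the lifted problems of~\cite{SC}, the minimax relative loss with preview $T$ equals $4\tau^{2T+1}/(1-\tau^{2T+1})^2$ in every state dimension $n\geq2$. It is attained by a linear policy built from two finite-horizon Riccati recursions and one stored vector. The upper bound also holds for $n=1$, but the exact value in that case is not determined here. Theorem~\ref{thm:static} concerns the particular static policy of~\cite{SC}. Whether some other memoryless policy attains the minimax value up to a universal factor is left open.

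\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ham}]
On $\Ham_t$, $y'\psi=|y|^2_{Q_t}+y'A_t'\psi^+$ and $(y^+)'\psi^+=y'A_t'\psi^+-|\psi^+|^2_{G_t}$. Subtracting gives~\eqref{eq:energy}. The definition of $\K_t$ can be rearranged as $R_t\K_t(X)y=B_t'Xy^+$, and so $y^+=A_ty-G_tXy^+$. The definition of $\Ric_t$ gives $\Ric_t(X)y=Q_ty+A_t'Xy^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
(i) The function maximized in~\eqref{eq:W} is concave, since $U\preceq s^2L$. Its gradient at $y=w$ is $2(sq-Uv-s^2Lw)=0$. The supremum is therefore attained at $w$, and equals $|v|_U^2+2v'Uw+s^2|w|_L^2$. Also,
\[
\tfrac2sq'x=2s^{-2}(|v|_U^2+v'Uw)+2(|w|_L^2+v'Lw).
\]
Hence
\[
W_s(x,q;L,U)=(1+s^{-2})|v|_U^2+2v'(U+L)w+(1+s^2)|w|_L^2 .
\]
Expanding $x'(Uv+Lw)+q'(s^{-1}v+sw)$ gives the same expression.

(ii) For each $y$, the function maximized in~\eqref{eq:W} is non-decreasing in $U$ and non-increasing in $L$.

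(iii) By (ii), it suffices to take $L=U=P$. Since $s>1$, there are $v,w$ with $v+w=x$ and $s^{-1}v+sw=P^{-1}q$. Then (i) gives $W_s(x,q;P,P)=|x|_P^2+|q|^2_{P^{-1}}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Write $L^{-1/2}UL^{-1/2}=O'D^2O$, with $O$ orthogonal and $D=\diag(r_1,\dots,r_n)$, where $1\leq r_i\leq\omega(L,U)$. For $M:=D^{1/2}OL^{1/2}$,
\[
U=M'DM,\qquad L=M'D^{-1}M,\qquad L\#U=M'M .
\]
In the variable $\tilde y=My$, \eqref{eq:W} separates into $n$ terms. The $i$th is
\[
\frac2sa_ib_i+(1-s^{-2})\sup_{\tilde y_i\in\R}\Big\{r_ia_i^2+2(sb_i-r_ia_i)\tilde y_i-\frac{s^2-r_i^2}{r_i}\tilde y_i^2\Big\}.
\]
If $r_i<s$, the supremum is $r_ia_i^2+r_i(sb_i-r_ia_i)^2/(s^2-r_i^2)$, and the term equals
\[
\frac{r_i(s^2-1)(a_i^2+b_i^2)-2s(r_i^2-1)a_ib_i}{s^2-r_i^2}
=\frac{1+sr_i}{s+r_i}\,\frac{(a_i+b_i)^2}{2}+\frac{sr_i-1}{s-r_i}\,\frac{(a_i-b_i)^2}{2}.
\]
If $r_i=s$, the term is infinite unless $a_i=b_i$, in which case it equals $(s+s^{-1})a_i^2=2(s\star s)a_i^2$. This proves~\eqref{eq:diag}.

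(i) The derivative
\[
\partial_s\log(s\star r)=\frac{r}{1+sr}-\frac1{s+r}
\]
is increasing in $r$, and vanishes at $r=1$. So $(s\star r_i)/(s\star r)$ and $1/(s\star r)$ are non-increasing in $s$. The positive coefficient $(sr_i-1)/(s-r_i)=r_i+(r_i^2-1)/(s-r_i)$ is also non-increasing in $s$. The claim follows term by term from~\eqref{eq:diag}.

(ii) If $q=M'Mx$, then $a=b$ and $|a|^2=q'x$. So~\eqref{eq:diag} gives $W_s(x,q;L,U)=2\sum_i(s\star r_i)a_i^2\leq2(s\star r)\,q'x$.
\end{proof}

\end{document}
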